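# SOLVING *H*-HORIZON, STATIONARY MARKOV DECISION PROBLEMS IN TIME PROPORTIONAL TO LANDAU'S FUNCTION

Claude

*Autonomous unpublished manuscript*

Tseng's ε-approximation algorithm for the $H$-horizon, stationary Markov decision problem takes time proportional to $1/(1-\alpha)$, where α is the discount factor; for $\alpha=1$ it requires every stationary policy to be proper. We give an algorithm that needs neither discounting nor any structural assumption. Up to a polynomial in the input size and $|\log\varepsilon|$, its time is $\Lambda(n)(1+V/\varepsilon)^2$. Here $V$ bounds the cost-to-go vectors and $\Lambda(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is the largest order of a permutation of the $n$ states. Under the strong exponential time hypothesis, the exponent of $\Lambda(n)$ cannot be lowered. The main tool is a rate, independent of the transition probabilities, at which dynamic programming becomes periodic.

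computational complexity * dynamic programming * Markov decision process * periodicity

## 1. Introduction

When the horizon $H$ of a stationary Markov decision problem is written in binary, dynamic programming takes exponential time. Papadimitriou and Tsitsiklis [16] asked for the complexity of this problem. Tseng [22] showed how to approximate the optimal cost in time polynomial in $\log H$, provided that the dynamic programming mapping contracts quickly, and he pointed to periodic optimal policies and the lack of negative results as the outstanding difficulties. Here we remove the contraction hypothesis. We show that, when the error is measured against the size of the cost-to-go vectors, periodicity is the only obstacle to a polynomial-time approximation scheme, and we determine how much it costs.

The problem has states $1,\dots,n$, a finite control set $D_i$ for each state $i$, and a discount factor $\alpha\in(0,1]$. Control $k\in D_i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. Ending in state $i$ costs $c_i$. All data are rational, the costs may have either sign, and $L$ is the number of bits in the data other than $H$. Define
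$$T_i(x)=\min_{k\in D_i}\Big\{g_i^k+\alpha\sum_j p_{ij}^kx_j\Big\},\qquad x(t)=T^t(c).$$
Then $x(t)$ is the optimal cost vector with $t$ stages to go. An *ε-approximation* is a vector $\tilde x$ with $\|\tilde x-x(H)\|\le\varepsilon$, where $\|\cdot\|$ is the maximum norm. We may take ε to be a power of 2. Time is counted in bit operations, $\log$ has base 2, $\mathbf 1$ is the vector of ones, and "poly" stands for a fixed polynomial in $L$, $\log H$ and $|\log\varepsilon|$.

Two quantities enter our bounds. The first is the radius
$$V=\min_{v\in\mathbb R^n}\ \max_{0\le t\le H}\|x(t)-v\|.$$
For example, $V\le1$ when the cost is the probability of an event, such as being in a given set at time $H$, no matter how slowly the process mixes.

The second comes from the graph that has an arc $(i,j)$ whenever some $p_{ij}^k$ is positive. Cycles are always simple, and a loop is a cycle of length 1. Let λ be the largest least common multiple of the lengths of a family of vertex-disjoint cycles. Then
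$$\lambda\le\Lambda(n),$$
where $\Lambda(n)$ is the largest order of a permutation of $n$ objects. Landau [13] proved that $\ln\Lambda(n)\sim\sqrt{n\ln n}$. Often λ is far smaller. For instance, $\lambda\le n^f$ if some $f$ states meet every cycle that is not a loop.

Our main result is a deterministic algorithm that finds an ε-approximation for every problem in time
$$\min\Big\{H,\ \frac1{1-\alpha},\ \lambda\Big(1+\frac V\varepsilon\Big)^2\Big\}\cdot\text{poly}.\tag{1}$$
It does not need to know λ or $V$. The first term is dynamic programming, the second is Tseng's, and the third is our contribution. For $\varepsilon=V/L^{O(1)}$, it gives a time that is subexponential in $n$ and polynomial in the rest of the input, for all horizons and discount factors. We also show that a factor $\Lambda(n)^{1-\gamma}$ with $\gamma>0$ would refute the strong exponential time hypothesis. Finally, Tseng's truncation has error at most $2\alpha^H\|c-x^*\|$, where $x^*$ is the fixed point of $T$. We reduce this to $\varepsilon\alpha^H\|c-x^*\|$ in time $\lambda\varepsilon^{-2}\cdot$ poly.

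Since [22], Balaji et al. [2] have shown that finding an exactly optimal control is EXPTIME-complete. The sampling methods of Sidford et al. [19] speed up the stages of dynamic programming but remain polynomial in $H$. Li, Wang and Yang [15] compare finite horizon values with those of stationary policies, losing a factor $e^{O(n\log n)}$. Closest to our analysis is the asymptotic theory of undiscounted dynamic programming. Schweitzer and Federgruen [17,18] proved that the normalized iterates approach a periodic orbit geometrically. Akian and Gaubert [1] proved that the possible periods are the orders of permutations of $n$ objects. The geometric rate depends on the transition probabilities and can be exponentially slow in $L$, so these results do not yield (1).

Section 2 establishes a rate that is free of this dependence. Sections 3 and 4 use it to solve the undiscounted and discounted problems. Section 5 gives the lower bound, and Section 6 discusses what remains open. Three supporting arguments are in the appendices.

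## 2. Infinite horizon, undiscounted case

We first study the iterates when they are continued indefinitely. Call $A:\mathbb R^n\to\mathbb R^n$ a *Bellman map* if its components are concave and nondecreasing and $A(x+a\mathbf 1)=A(x)+a\mathbf 1$ for all scalars $a$. Bellman maps are nonexpansive in $\|\cdot\|$. They are closed under composition, convex combination and pointwise limits.

Every supergradient of a component of $A$ is a probability vector. Hence at each $x$ there is a stochastic matrix $P$, called a *tangent matrix*, such that
$$A(x')\le A(x)+P(x'-x)\qquad\text{for all }x'.\tag{2}$$
If $\alpha=1$, then $T$ is a Bellman map, and the transition matrix of any choice of minimizing controls is a tangent matrix.

We need a fact about uncontrolled chains, which is proved in Appendix A. Absolute values of vectors are taken componentwise.

**Lemma 1.** *Let $P$ be an $n\times n$ stochastic matrix with a positive stationary distribution π, and let $\theta\in(0,1]$. Suppose that state $i$ lies on a cycle $\Gamma'$ that meets a cycle Γ of length $d$ (possibly $\Gamma=\Gamma'$), and that $\pi_jP_{jj'}\ge\theta$ for every arc $(j,j')$ of either cycle. Let $x(0),\dots,x(U)$ be any vectors of norm at most $V$, let $w$ be any vector, and put*
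$$E=\sum_{u=0}^{U-1}\pi\cdot|Px(u)+w-x(u+1)|.$$
*Then*
$$\sum_{u=0}^{U-d}|x_i(u+d)-x_i(u)|\le270\,n^3\theta^{-3}(2E+4V).$$

To apply the lemma, we average the tangent matrices over time. Concavity forces the iterates to follow the resulting single chain, up to a small total error.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $A$ be a Bellman map, let $x(u+1)=A(x(u))$ for $u\ge0$, and let $P(u)$ be a tangent matrix at $x(u)$. Suppose that $t\ge2$ and $\|x(u)-v\|\le V$ for $0\le u\le t$. Then*
$$\|x(t+q)-x(t)\|\le C_0\,n^{17}(\log t)^5\,\frac{qV}{t}\tag{3}$$
*holds*

(a) *for some $q$ that is the least common multiple of the lengths of a (possibly empty) family of disjoint cycles, each arc of which has positive probability in some $P(u)$;*

(b) *for $q=1$, if all diagonal entries of all the $P(u)$ are at least $1/2$.*

**Proof.** Replacing $A$ by $x\mapsto A(x+v)-v$, we may assume $v=0$. Put
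$$b=\lceil\log t\rceil,\qquad W=\lfloor t/(b+2)\rfloor,\qquad U=(b+2)W,\qquad\theta=1/(16bn^4).$$
For every $q$, the quantity $\|x(u+q)-x(u)\|$ is nonincreasing in $u$. If $W<1/\theta$, then $t=O(b^2n^4)$, and (3) holds with $q=1$ because $\|x(1)-x(0)\|\le2V$. So assume $W\ge1/\theta$.

*The averaged chain.* For $s=1,\dots,b$, let $I_s=\{sW,\dots,(s+1)W-1\}$. Define row vectors by taking $\nu^s((s+1)W)$ to be the uniform distribution and setting $\nu^s(r)=\nu^s(r+1)P(r)$ for $r\in I_s$. With $Z=b(W+1)$, let
$$f'_{ij}=\frac1Z\sum_s\sum_{r\in I_s}\nu^s_i(r+1)P_{ij}(r),\qquad f''_{ij}=\frac1{Zn}\sum_s\nu^s_i(sW),\qquad f=f'+f''.$$
The entries of $f''$ sum to $1/(W+1)\le\theta$. The $i$-th row sum and the $i$-th column sum of $f$ both equal
$$\pi_i=\frac1Z\sum_s\sum_{r=sW}^{(s+1)W}\nu_i^s(r)>0.$$
Thus $P_{ij}=f_{ij}/\pi_i$ is a stochastic matrix with stationary distribution π. Define $w$ by
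$$\pi_iw_i=\frac1Z\sum_s\sum_{r\in I_s}\nu_i^s(r+1)\,[x(r+1)-P(r)x(r)]_i,$$
and let $\xi(u)=Px(u)+w-x(u+1)$ for $0\le u<U$. Then
$$\pi_i\xi_i(u)=\frac1Z\sum_s\sum_{r\in I_s}\nu_i^s(r+1)\big[x(r+1)+P(r)(x(u)-x(r))-x(u+1)\big]_i+\sum_jf''_{ij}\big(x_j(u)-x_i(u+1)\big).$$
By (2), each square bracket is nonnegative. Hence the negative part of $\xi(u)$ satisfies $\pi\cdot\xi(u)^-\le2V/(W+1)$.

The sum defining $\pi\cdot w$ telescopes within each $I_s$, so $\pi\cdot w\le2V/(W+1)$. Since $\pi P=\pi$, we obtain $\sum_u\pi\cdot\xi(u)\le2V+2VU/(W+1)$. Using $|\xi|=\xi+2\xi^-$, we conclude that
$$E=\sum_{u<U}\pi\cdot|\xi(u)|\le2V+6(b+2)V\le20bV.\tag{4}$$

*The period.* Call a cycle *thick* if $f_{ij}\ge4\theta$ on all its arcs. These arcs have $f'_{ij}\ge3\theta$, so each has positive probability in some $P(u)$. Call a state *heavy* if it lies on a thick cycle and *light* otherwise. The circulation $f$ is a sum of at most $n^2$ weighted cycles, and those through a light state have weight below $4\theta$. Therefore
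$$\pi(\text{light})\le4\theta n^3=1/(4bn).\tag{5}$$

For (a), take a maximal family of disjoint thick cycles, and let $q$ be the least common multiple of their lengths. Every thick cycle meets a member of the family. So Lemma 1 applies to every heavy state, with some $d$ dividing $q$. For (b), let $q=1$. A heavy state $i$ has $f_{ii}\ge\frac12\sum_jf'_{ij}\ge\theta$, so Lemma 1 applies with the loop at $i$ as both cycles. In either case, (4) and the triangle inequality give
$$\sum_{u=0}^{U-q}|x_i(u+q)-x_i(u)|\le R:=12000\,n^3\theta^{-3}bqV\qquad\text{for every heavy }i.\tag{6}$$

*From heavy states to all states.* If $q>W$, then $t<(b+2)q$, and (3) follows from $\|x(q)-x(0)\|\le2V\lceil q/t\rceil$. So let $q\le W$. Fix $\sigma\in\{q,-q\}$, and for $u\ge W$ put
$$z(u)=x(u+\sigma)-x(u),\qquad m(u)=\max\{0,\max_iz_i(u)\}.$$
By (2), $z(u+1)\le P(u)z(u)$. In particular, $m(u)$ is nonincreasing.

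For $r\in I_s$, every row of $P((s+1)W-1)\cdots P(r)$ is bounded componentwise by $n\nu^s(r)$. Hence
$$m((s+1)W)\le n\sum_{i\text{ heavy}}|z_i(r)|+n\,m(sW)\sum_{i\text{ light}}\nu_i^s(r).$$
Average this over $r\in I_s$. By (5), the average of the last sum is at most $(Z/W)\,\pi(\text{light})\le1/(2n)$. With (6), we get
$$m((s+1)W)\le n^2R/W+\tfrac12m(sW).$$
Since $m(W)\le2V$, at $u=(b+1)W$ we have
$$m(u)\le\beta:=2n^2R/W+2V/t.$$
Thus $x(u+q)\le x(u)+\beta\mathbf 1$ and $x(u-q)\le x(u)+\beta\mathbf 1$. Applying $A^q$ to the second inequality and combining it with the first gives $\|x(u+q)-x(u)\|\le\beta$. Finally, $u\le t$ and $\beta=O(n^{17}b^5qV/t)$. □

## 3. Finite horizon, undiscounted case

Let $\alpha=1$. By Proposition 1(a), slightly more than λ stages of dynamic programming produce a vector that is almost fixed by $A=T^q$ for some $q\le\lambda$. From there we advance by long implicit steps. Proposition 1(b), applied to the implicit step itself, will let us double the step length repeatedly.

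For a Bellman map $A$ and an integer $h\ge1$, let $J_h(y)$ be the fixed point of the contraction $G(x)=(y+hA(x))/(1+h)$. Thus
$$z=J_h(y)\quad\Longleftrightarrow\quad z-y=h\,(A(z)-z).\tag{7}$$
The iterates of $G$ started at $y$ are Bellman maps of $y$, and hence so is their limit $J_h$. The map
$$B_h(y)=\tfrac12\big(y+J_h(y)\big)$$
is then a Bellman map that has, at each point, a tangent matrix with diagonal entries at least $1/2$.

Using $J_h$ in place of $A^h$ replaces a fixed horizon by a random one. This device is known in mathematical finance as maturity randomization [3,4]. The next lemma is a discrete form of the estimates of Crandall and Liggett [7] and Chernoff [5], and its inductive proof follows Kobayashi [12]. Write
$$\phi(a,m)=\sqrt{(ah-m)^2+ah(h+1)}.$$

**Lemma 2.** *If $\|A(y)-y\|\le r$, then $\|J_h(y)-y\|\le hr$ and, for all integers $a,m\ge0$,*
$$\|J_h^a(y)-A^m(y)\|\le r\phi(a,m),\qquad\|B_h^{2a}(y)-A^{ah}(y)\|\le3hr\sqrt a.$$

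**Proof.** The map $G$ has modulus $h/(1+h)$ and moves $y$ by at most $hr/(1+h)$. This proves the first claim.

Let $e(a,m)=\|J_h^a(y)-A^m(y)\|$. By nonexpansiveness, $e(a,0)\le ahr$ and $e(0,m)\le mr$. For $a,m\ge1$, (7) gives
$$(1+h)\,e(a,m)\le e(a-1,m)+h\,e(a,m-1).$$
Direct expansion shows that $(1+h)\phi(a,m)^2=\phi(a-1,m)^2+h\phi(a,m-1)^2$. By concavity of the square root,
$$(1+h)\,\phi(a,m)\ge\phi(a-1,m)+h\,\phi(a,m-1).\tag{8}$$
Induction on $a+m$ now gives $e\le r\phi$.

Next let $e'(u,a)=\|B_h^u(y)-J_h^a(y)\|$. We have $e'(u,0)\le uhr/2$ and $e'(0,a)\le ahr$, while $2e'(u,a)\le e'(u-1,a)+e'(u-1,a-1)$ for $u,a\ge1$. The same induction gives
$$e'(u,a)\le hr\sqrt{(u/2-a)^2+u/4}.$$
Hence $e'(2a,a)+e(a,ah)\le hr(\sqrt{a/2}+\sqrt{2a})\le3hr\sqrt a$. □

The algorithm has two parameters: an integer $Q\ge1$ and a power of four $K\ge4$. Put
$$\ell=\lfloor\log H\rfloor+1,\qquad\rho=\frac{\varepsilon}{8\ell\sqrt K},\qquad\eta=\frac{\rho}{16H}.$$
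Every vector assigned to $y$ or returned below is computed to within η. To *test* whether a quantity is at most ρ, we compute it to within $\rho/4$ and accept if the result is at most $3\rho/4$. So an accepted quantity is at most ρ, and any quantity at most $\rho/2$ is accepted.

**Doubling DP Algorithm**

*Phase 0.* If $H\le QK$, return $T^H(c)$. Otherwise set $y\leftarrow T^{QK}(c)$, and find a $q\in\{1,\dots,Q\}$ that passes the test $\|T^q(y)-y\|\le\rho$. Fail if there is none. Let $A=T^q$, write $H-QK=Mq+q'$ with $0\le q'<q$, and set $h\leftarrow1$.

*Phase 1.* Let $m=\min\{M,Kh\}$ and $a=\lfloor m/h\rfloor$. Set
$$y\leftarrow J_h(B_h^{2a}(y)),\qquad M\leftarrow M-m.$$
If $M=0$, go to Phase 2. Otherwise double $h$ and test whether $h\|A(y)-y\|\le\rho$. Repeat Phase 1 if the test accepts, and fail if it does not.

*Phase 2.* Return $T^{q'}(y)$.

**Proposition 2.** *Let $\Phi=C_0n^{17}(\log 2H)^5$.*

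(a) *The Doubling DP Algorithm takes time $QK\cdot$ poly.*

(b) *Any vector that it returns is an ε-approximation.*

(c) *It does not fail if $Q\ge\lambda$ and $\sqrt K\ge64\,\ell\,\Phi\,(V+2\varepsilon)/\varepsilon$.*

**Proof.** (a) Call each execution of Phase 1 a *round*. The rounds before the one with step $h$ reduce $M$ by $K(h-1)<H$. Hence $h\le H$ throughout, and there are at most $\ell$ rounds. Phases 0 and 2 apply $T$ at most $QK+2Q$ times. Each round evaluates $J_h$ at most $2K+1$ times, and by Appendix B each evaluation takes time $q\cdot$ poly. All the maps are nonexpansive, so rounding errors merely add, and polynomially many bits suffice.

(b) At the start of each round, $h\|A(y)-y\|\le\rho$. Let $y'=B_h^{2a}(y)$. By Lemma 2, $\|y'-A^{ah}(y)\|\le3\rho\sqrt K$. Since $0\le m-ah<h$, we have $\|A^m(y)-A^{ah}(y)\|\le\rho$. Also,
$$\|J_h(y')-y'\|=2\|B_h(y')-y'\|\le2\|B_h(y)-y\|=\|J_h(y)-y\|\le\rho.$$
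The new value $y^+$ of $y$ therefore satisfies
$$\|y^+-A^m(y)\|\le5\rho\sqrt K+\eta.\tag{9}$$
Adding the errors of all phases gives at most $5\varepsilon/8+(\ell+2)\eta\le\varepsilon$. The same bound applies to the distance from each intermediate $y$ to the corresponding $x(t)$.

(c) The condition on $K$ says that $2\Phi(V+2\varepsilon)/K\le\rho/4$. By Proposition 1(a) with $t=QK$, some $q\le\lambda$ satisfies
$$\|T^q(y)-y\|\le\Phi V/K+2\eta\le\rho/2.$$
So Phase 0 does not fail.

Now consider a round that is followed by a test. In it, $a=K$. Let $v$ attain the minimum in the definition of $V$. By Lemma 2, each $B_h^u(y)$ with $u\le2K$ lies within $3\rho\sqrt K+\rho\le\varepsilon$ of $A^{\lfloor u/2\rfloor h}(y)$. By the proof of (b), the latter vector lies within ε of some $x(t)$ with $t\le H$. Hence $\|B_h^u(y)-v\|\le V+2\varepsilon$ for $u\le2K$.

Apply Proposition 1(b) to $B_h$ with $t=2K$. For $y'=B_h^{2K}(y)$ and $z=J_h(y')$, it gives
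$$\|z-y'\|=2\|B_h(y')-y'\|\le\Phi(V+2\varepsilon)/K\le\rho/8.$$
By (7), $2h\|A(z)-z\|\le\rho/4$. Since $2h\le H$, replacing $z$ by $y^+$ adds at most $2H\eta=\rho/8$. The test therefore accepts. □

Since a successful run certifies its own accuracy, we can search for the parameters.

**ε-Approximation Algorithm.** Run the Doubling DP Algorithm for the pairs $Q\in\{1,2,4,\dots\}$, $K\in\{4,16,\dots\}$, in nondecreasing order of $QK$, until a vector is returned.

**Proposition 3.** *For every undiscounted problem, the ε-Approximation Algorithm finds an ε-approximation in time $\min\{H,\lambda(1+V/\varepsilon)^2\}\cdot$ poly. Moreover, there is a policy with cost at most $x(H)+3\varepsilon\mathbf 1$ whose controls at any specified stage can be computed within the same time.*

**Proof.** A run succeeds when $QK\ge H$. By Proposition 2(c), one also succeeds for some pair with $QK\le\lambda(1+V/\varepsilon)^2\cdot$ poly. Only $O(\ell^2)$ pairs are tried, so the first claim follows from parts (a) and (b). The policy is constructed in Appendix C. □

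## 4. Finite horizon, discounted case

Let $\alpha<1$, let $x^*$ be the fixed point of $T$, and put $D=\|c-x^*\|$. Then $\|x(t)-x^*\|\le\alpha^tD$. The vector $x^*$ has polynomial size and can be found in polynomial time by linear programming.

Part (a) below is our main bound. Part (b) resolves the term of order $\alpha^H$, which Tseng's error bound [22, Proposition 1(b)] leaves undetermined. It is therefore informative even when α is a fixed constant.

**Proposition 4.** (a) *An ε-approximation can be found in the time* (1). *The statement about policies in Proposition 3 also holds for discounted problems.*

(b) *For $\varepsilon\le1$, a rational vector $w$ with*
$$\|x^*+\alpha^Hw-x(H)\|\le\varepsilon\alpha^HD$$
*can be found in time $\lambda\varepsilon^{-2}\cdot$ poly.*

**Proof.** (a) Add an absorbing state with zero running and terminal cost. Multiply the original transition probabilities by α, and send the remaining probability to the new state. The resulting undiscounted problem has the same $V$ and λ, and the same policy costs on the original states. So Proposition 3 applies.

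The term $1/(1-\alpha)$ comes from truncation, as in [22]: for $t\le H$ we have $\|x(t)-x(H)\|\le2\alpha^tD$. Run the two methods side by side.

(b) Assume $D>0$. Let
$$\Delta_i^k=g_i^k+\alpha\sum_jp_{ij}^kx_j^*-x_i^*\ge0.$$
Each state has a control with $\Delta_i^k=0$. The vectors $z(t)=x(t)-x^*$ are the cost-to-go vectors for running costs $\Delta_i^k$ and terminal cost $c-x^*$.

Put $s=\lceil1/(1-\alpha)\rceil$, so that $\alpha^s\le1/2$. Choose an integer $N\ge1$, polynomially bounded in $L$, such that $2^{1-N}D$ is smaller than every positive $\Delta_i^k$. For $t\ge Ns$ we have $\|z(t)\|\le2^{-N}D$, so only controls with $\Delta_i^k=0$ can attain the minimum. From then on, $\alpha^{-t}z(t)$ follows the undiscounted recursion that has only these controls and no running costs.

Let $t_1=\min\{H,Ns\}$. We first find a vector $w'$ within $\varepsilon D/2$ of $\alpha^{-t_1}z(t_1)$. If $\alpha<1/2$, then $t_1\le2N$, and direct iteration suffices.

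If $\alpha\ge1/2$, then $\alpha^s\ge1/12$. Divide $[0,t_1]$ into at most $N$ intervals of length at most $s$, and apply part (a) to each in turn. For the interval ending at $t$, use a tolerance between $\varepsilon\alpha^tD/(16N)$ and $\varepsilon\alpha^tD/(4N)$. By contraction, the accumulated error at $t$ is at most $\varepsilon\alpha^tD/4$. The problem on an interval starting at $t'$ thus has radius at most $2\alpha^{t'}D$, which is $O(N/\varepsilon)$ times its tolerance. All the powers of α involved are at least $12^{-N}$ and can be approximated by repeated squaring. Rescaling the last vector gives $w'$.

If $H=t_1$, take $w=w'$. Otherwise apply Proposition 3 to the undiscounted recursion, with terminal cost $w'$, horizon $H-t_1$ and tolerance $\varepsilon D/2$. Its radius is at most $\|w'\|\le2D$, and deleting controls does not increase λ. The output is the required $w$. □

## 5. A matching lower bound

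The strong exponential time hypothesis [10] states that there is no $\gamma>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $N$ variables can be decided in time $O(2^{(1-\gamma)N})$. Our reduction uses the encoding of truth assignments by residues due to Stockmeyer and Meyer [21]. Landau's function arises in the same way for automata over a one-letter alphabet [6].

**Proposition 5.** *Let $0<\gamma<1$. Suppose that an ε-approximation can be found in time $\Lambda(n)^{1-\gamma}$, or in time $(1-\alpha)^{-(1-\gamma)}$, multiplied by a polynomial in $L$, $\log H$, $|\log\varepsilon|$ and $V/\varepsilon$. Then the strong exponential time hypothesis is false. This holds even if the algorithm handles only discounted problems with a unique optimal stationary policy for the infinite horizon.*

**Proof.** Fix $k$. By the sparsification lemma [11], a $k$-CNF formula in $N$ variables can be written as a disjunction of at most $2^{\gamma N/2}$ such formulas with $O(N)$ clauses each, in time $2^{\gamma N/2}N^{O(1)}$. It suffices to decide each of these in time $2^{(1-\gamma+o(1))N}$. Consider one of them, with $C\ge1$ nonempty clauses.

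Let $d_1,\dots,d_r$ be the shortest initial sequence of primes with $\sum_j\lfloor\log d_j\rfloor\ge N$. Divide the variables into $r$ groups, the $j$-th having at most $\lfloor\log d_j\rfloor$ members. The low-order bits of a residue in $\{0,\dots,d_j-1\}$ encode an assignment to group $j$. Let $\Pi=\prod_jd_j$. By the Chinese remainder theorem, every full assignment is encoded by the residues of some $s\in\{0,\dots,\Pi-1\}$.

Take $H=\Pi+1$ and $\alpha=1-1/H$, and use the following states.

* For each $j$ and each residue $a$ modulo $d_j$, there is a state $(j,a)$, which moves to $(j,a-1)$.
* For each clause there is a state. Its controls lead to those $(j,a)$ for which the assignment encoded by $a$ satisfies the clause.
* There is an initial state, at which one may either wait or move to a uniformly random clause.

The terminal cost is 0 at the states $(j,0)$ and $16CH$ elsewhere. At each state, one control has running cost 0 and all others have running cost 1. Thus $x^*=0$, and the optimal stationary policy is unique.

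Suppose that we leave the initial state with $s+2$ stages to go. From the clause drawn, terminal cost 0 can be reached exactly when the assignment encoded by $s$ satisfies that clause. Leaving at the last stage, or never, incurs the full terminal cost. So the optimal cost is at most $H$ if the formula is satisfiable, and at least $16H\alpha^H\ge4H$ otherwise. An ε-approximation with $H/2<\varepsilon\le H$ distinguishes the two cases, and $V/\varepsilon=O(C)$.

By the prime number theorem, $\ln\Pi\sim d_r\sim N\ln2$ and $\sum_jd_j\sim d_r^2/(2\ln d_r)$. Since $n=\sum_jd_j+O(N)$, it follows that $\sqrt{n\ln n}\sim d_r$. Hence both $\Lambda(n)$ and $1/(1-\alpha)$ equal $2^{(1+o(1))N}$. The remaining parameters are polynomial in $N$. □

For the bound in terms of $\Lambda(n)$, the same construction also works with $\alpha=1$.

## 6. Conclusion and extensions

Suppose that polynomial dependence on the input size, $|\log\varepsilon|$ and $V/\varepsilon$ is allowed. Then the remaining cost of approximating the $H$-horizon problem is at most $\Lambda(n)$, and under the strong exponential time hypothesis the exponent of $\Lambda(n)$ is best possible.

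The proof also describes the periodic behavior that Tseng drew attention to. Within a round, $h$ applications of $T^q$ move the iterate by at most ρ. Hence the stages after the first $QK$ split into at most $\ell K+1$ intervals, on each of which $x(t)$ is within $2\varepsilon$ of a sequence of period $q$. The same $q$ serves for all the intervals.

The new term in (1) is polynomial in $V/\varepsilon$, whereas Tseng's is logarithmic in $1/\varepsilon$. His method therefore remains preferable when the discounting is strong or the required accuracy is very high. We have not tried to reduce the powers of $n$ and $\log t$ in (3), and we do not know the best power of $V/\varepsilon$ in (1).

## Appendix A

We prove Lemma 1. Write $\|r\|_1$ for the sum of the absolute values of the coefficients of a power series $r$. Suppose that $r$ is a ratio of polynomials of degree at most $m$ and has no pole in the closed unit disc. Spijker's lemma [20] states that
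$$\int_{|z|=1}|r'(z)|\,|dz|\le2\pi m\max_{|z|=1}|r(z)|.$$
Hardy's inequality [8, Chapter 3], applied to $r'$, states that $\|r-r(0)\|_1$ is at most half of this integral. Thus
$$\|r\|_1\le(1+\pi m)\max_{|z|=1}|r(z)|.\tag{10}$$
Passing from a resolvent bound to coefficients through arc length is an idea of LeVeque and Trefethen [14]. In this appendix, π without a subscript is the usual constant.

Start the chain $X_u$ at $i$, and let τ be its first return time. Put
$$F(z)=\mathrm E\,z^\tau,\qquad N_j(z)=\sum_{u\ge0}\Pr(X_u=j,\ \tau>u)\,z^u.$$
The expected number of visits to $j$ in an excursion from $i$ is $N_j(1)\le\pi_j/\pi_i$. Since $\pi_i\ge\theta$, it follows that $\mathrm E\tau\le1/\theta$. Decomposing paths at their last visit to $i$ gives
$$[(I-zP)^{-1}]_{ij}=N_j(z)/(1-F(z)),\qquad|z|<1.\tag{11}$$

We claim that
$$|1-z^d|\le36\,n^2\theta^{-2}\,|1-F(z)|\qquad\text{for }|z|=1.\tag{12}$$
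Fix such a $z$, and write $\Delta=|1-F(z)|$. Let $\psi_j$ be the expectation of $z$ raised to the hitting time of $i$ from $j$, where paths that never hit $i$ contribute zero. Then $\psi_i=1$, $z(P\psi)_i=F(z)$, and $\psi_j=z(P\psi)_j$ for $j\ne i$. By stationarity,
$$\sum_{j,j'}\pi_jP_{jj'}|\psi_j-z\psi_{j'}|^2=2\,\mathrm{Re}\sum_j\pi_j\bar\psi_j\big(\psi_j-z(P\psi)_j\big)=2\pi_i\,\mathrm{Re}(1-F(z))\le2\Delta.$$
So $|\psi_j-z\psi_{j'}|\le\sqrt{2\Delta/\theta}$ on each arc of Γ and $\Gamma'$. Telescoping along a closed walk of length $u$ from $i$ on these arcs gives $|1-z^u|\le u\sqrt{2\Delta/\theta}$. There are such walks of lengths $|\Gamma'|$ and $|\Gamma'|+d$. Therefore
$$|1-z^d|^2\le18n^2\Delta/\theta.$$
This proves (12) when $|1-z^d|\ge\theta/2$.

Now suppose that $0<|1-z^d|<\theta/2$. Conjugating if necessary, write $z=\omega e^{\sqrt{-1}\,\beta}$ with $\omega^d=1$ and $0<\beta\le\pi/d$. Put $a=2\beta/\pi$. Then
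$$da\le|1-z^d|\le\pi da/2.$$
We split the outcomes into three events.

* $\Omega_1$: $\tau\beta>\pi/(2d)$. Markov's inequality gives $\Pr(\Omega_1)\le da/\theta<1/2$. Since $(\mathrm{Im}\,z^\tau)^2\le2(1-\mathrm{Re}\,z^\tau)$, the Cauchy–Schwarz inequality bounds the contribution of $\Omega_1$ to $\mathrm{Im}\,F(z)$ by $\sqrt{2da\Delta/\theta}$ in absolute value.
* $\Omega_2$: $\tau\beta\le\pi/(2d)$ and $\omega^\tau\ne1$. Here the angle between $z^\tau$ and 1 is at least $\pi/d$, so $1-\mathrm{Re}\,z^\tau\ge2/d^2$. Hence $\Pr(\Omega_2)\le d^2\Delta/2$.
* $\Omega_3$: $\tau\beta\le\pi/(2d)$ and $\omega^\tau=1$. Here $\mathrm{Im}\,z^\tau=\sin(\tau\beta)\ge a$.

Combining these gives
$$\Delta\ge\mathrm{Im}\,F(z)\ge a\big(\tfrac12-\Pr(\Omega_2)\big)-\Pr(\Omega_2)-\sqrt{2da\Delta/\theta}.$$
We have $a\le1$, and the square root is at most $a/4+2d\Delta/\theta$. It follows that
$$a\le4(1+d^2+2d/\theta)\Delta\le16n^2\Delta/\theta.$$
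Each of the $d$ arcs of Γ carries mass at least θ, so $d\le1/\theta$. Thus $|1-z^d|\le8\pi n^2\Delta/\theta^2$, which completes the proof of (12).

Let $r(z)=(1-z^d)/(1-F(z))$. By (11) with $j=i$, it is a ratio of polynomials of degree at most $2n$. It has no pole inside the disc, where $|F|<1$, and by (12) it has none on the circle. So (10) gives
$$\|r\|_1\le270\,n^3\theta^{-2}.$$

Finally, let $\xi(u)=Px(u)+w-x(u+1)$. Let $\bar x$ and $\bar\xi$ be the averages of $x(u)$ and $\xi(u)$ over $0\le u<U$, and set $y(u)=x(u)-\bar x$. Define $e(0)=y(0)$ and, for $u<U$,
$$e(u+1)=y(u+1)-Py(u)=\bar\xi-\xi(u)+(x(U)-x(0))/U.$$
The polynomials $\hat e_j(z)=\sum_{u\le U}e_j(u)z^u$ then satisfy $\sum_j\pi_j\|\hat e_j\|_1\le2E+4V$.

The series $Y(z)=(I-zP)^{-1}\hat e(z)$ has coefficients $y(u)$ for $u\le U$. By (11),
$$\|(1-z^d)Y_i\|_1=\Big\|r\sum_jN_j\hat e_j\Big\|_1\le\|r\|_1\sum_j\frac{\pi_j}{\pi_i}\|\hat e_j\|_1\le270\,n^3\theta^{-3}(2E+4V).$$
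For $d\le u\le U$, the coefficient of $z^u$ in $(1-z^d)Y_i$ is $x_i(u)-x_i(u-d)$. This proves the lemma. □

## Appendix B

We show how to evaluate $z=J_h(y)$, for $A=T^q$, in time linear in $q$. With $G$ as in Section 3, define the convex functions
$$s(x)=(1+h)\max\{0,\max_i(x_i-G_i(x))\},\qquad\Psi(x)=(n+1)s(x)-\sum_ix_i.$$
The vector $x'=x-s(x)\mathbf 1$ satisfies $x'\le G(x')$. Iterating $G$ gives $x'\le z$. Since $s(z)=0$,
$$\Psi(x)-\Psi(z)=s(x)+\sum_i(z_i-x'_i)\ge\|x-z\|.$$
It is therefore enough to minimize Ψ approximately. By Lemma 2, the minimizer lies well inside a known ball around $y$ whose radius has polynomially many bits.

A convex function on $\mathbb R^n$, given by an oracle that evaluates it to any requested accuracy, can be minimized over such a ball to accuracy ζ by the ellipsoid method [9, Theorem 4.3.13]. The time and the number of oracle calls are polynomial in $n$, $\log(1/\zeta)$ and the encoding length of the ball. One call for Ψ takes $q$ rounded applications of $T$. The total time is thus $q\cdot$ poly.

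## Appendix C

We construct the policy of Proposition 3 from a successful run. If the run ends in Phase 0, ordinary dynamic programming supplies it. Otherwise, consider a round with input $y$, step $h$ and length $m$, and let $r=\rho/h$. Define, componentwise,
$$w(u)=\min_{0\le a\le K}\{J_h^a(y)+r\phi(a,u)\mathbf 1\},\qquad0\le u\le m.$$
Lemma 2 gives $w(0)=y$. Taking $a=\lfloor m/h\rfloor$, for which $\phi(a,m)\le2h\sqrt K$, it also gives
$$w(m)\le A^m(y)+4\rho\sqrt K\,\mathbf 1.\tag{13}$$

We claim that $A(w(u-1))\le w(u)$ for $u\ge1$. Fix $i$, and let $a$ attain the minimum defining $w_i(u)$. If $a=0$, then
$$A_i(w(u-1))\le A_i(y)+r(u-1)\le y_i+ru=w_i(u).$$
If $a\ge1$, then (7) and (8) give
$$\begin{aligned}(1+h)w_i(u)&\ge[J_h^{a-1}(y)]_i+r\phi(a-1,u)+h\big(A_i(J_h^a(y))+r\phi(a,u-1)\big)\\&\ge w_i(u)+hA_i(w(u-1)).\end{aligned}$$
The claim follows in both cases.

The $u$-th application of $A$ in this round represents $q$ stages. In those stages, use an optimal policy for the $q$-horizon problem with terminal cost $w(u-1)$. In the stages represented by Phases 0 and 2, use the minimizing controls of the corresponding iterations.

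By the claim, the cost of the stages of one round, with terminal cost $y$, is at most $w(m)$. By (9) and (13), this is at most $y^++(9\rho\sqrt K+\eta)\mathbf 1$. Summing over all phases, the cost of the policy exceeds the returned vector $\tilde x$ by at most
$$9\varepsilon/8+(\ell+2)\eta\le3\varepsilon/2.$$

If the minimizing controls are chosen from vectors computed to within $\varepsilon/(4H)$, the additional loss is at most $\varepsilon/(2H)$ per stage. The cost is then at most $\tilde x+2\varepsilon\mathbf 1\le x(H)+3\varepsilon\mathbf 1$. Finding the controls for one stage takes at most $K$ evaluations of $J_h$ and $O(QK)$ applications of $T$, which is within the stated time. □
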